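# Pareto Optimal Multilevel Linear Programs Designed without Knowledge of the Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution of a multilevel linear program can be worse for every planner than some other feasible point. This paper shows that the loss can be removed by reorganization alone. Any bounded linear multilevel program with $k$ planners can be enlarged by $4k$ levels, held by the same planners, using polynomially many linear constraints that do not depend on the objectives. Suppose the objective vectors of the original solutions form a nonempty closed set. Then, under the usual optimistic treatment of ties, the enlarged program has solutions, and each is Pareto optimal and leaves no planner worse off than at one fixed original solution.

For a fixed interior status quo in dimension at least two, the least number of planner-held levels that guarantees a weakly Pareto optimal outcome with no losers is exactly $2k-1$. If auxiliary levels with fixed objectives are also admitted, the rules that multilevel linear programs can realize on a full-dimensional polytope are exactly the scale-invariant, piecewise rational ones. These include Nash bargaining for two planners but, in general, not for three.

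## 1 Introduction

Agencies that share a river basin or a budget commonly act in a fixed order, each for its own benefit. Bialas and Karwan [3] modeled such systems as nested optimization problems over one feasible region. They observed that the solution need not be Pareto optimal, and they attributed this to the order and independence of the decisions. They also drew attention to the way control is assigned among the levels.

Their observations suggest a design problem. A charter is to be written for the agencies. It may introduce variables, impose linear constraints, and say who sets each variable and when. Its author does not know the agencies' objectives and cannot pay or fine anyone. The agencies know one another's objectives, as always in multilevel programming, and will go on acting selfishly. Can the charter ensure a Pareto optimal result that harms none of them?

An obvious attempt is to let one agency propose a plan and let the others accept or reject it. But a polytope containing both acceptance and rejection contains every mixture of the two. An agency can then accept just the portion of a plan that it likes. Such behavior cannot simply be penalized, because the designer does not know what the agency dislikes.

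This paper will establish three results.

1. **Cooperation can be arranged.** Every bounded linear multilevel program has an extension, independent of the objectives, whose solutions are Pareto optimal and at least as good for everyone as an original solution. Ties are treated as in [3]. The original solution values must form a nonempty closed set, which is automatic for two levels.
2. **The necessary number of levels can be found exactly.** For an interior status quo in dimension at least two, weak Pareto optimality without losers requires that every planner be able to respond to every other. This takes $2k-1$ levels, and one pass down the chain of command and back suffices.
3. **The attainable agreements have an algebraic description.** When levels with fixed auxiliary objectives are allowed, a rule on a full-dimensional polytope can be realized if and only if it is piecewise rational and unaffected by rescaling the objectives.

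The first two results use no auxiliary levels. Every level pursues the unaltered objective of one of the planners.

## 2 Previous work

The gap between two-level solutions and Pareto optimal points is discussed in [3] and by Marcotte and Savard [11]. Wen and Hsu [20] compute efficient compromises after the two-level problem has been solved. There an analyst uses the objectives, and the compromise is not itself produced by the hierarchy.

Games whose equilibria are desirable for all preferences are the subject of implementation theory. Moulin [14] implements the Kalai–Smorodinsky solution [10], and Howard [8] the Nash solution [15]. Goel and Krishnaswamy [6] treat the lexicographic maxmin solution, and Echenique and Núñez [4] treat two-person compromise without transfers. Moore and Repullo [13] give very general mechanisms based on announcements and challenges.

The ideas of an offer subject to veto and of an announcement subject to challenge are taken from this literature. Its games, however, use discrete replies to continuous offers, products of probabilities and proposals, or offers of arbitrary sets. They are not multilevel linear programs. Here the set of all plays must be a single polytope, and the outcome must be linear on it. The results obtained under this restriction appear to be new.

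Jeroslow [9] showed that levels with chosen objectives can enforce logical conditions. Basu, Ryan and Sankaranarayanan [2] and Sugishita and Carvalho [17] describe the feasible regions of two-level and multilevel programs with fixed data. Theorem 5.4 describes instead how the solution can depend on the objectives. Its necessity half is an application of parametric linear elimination [19].

Several standard tools will be used: the convex hull of a disjunction [1], the linear envelope of a product [12], binary linearization [5], and Walker's alias decomposition [18].

## 3 General definition

Let $P\subset\mathbb R^n$ be a nonempty polytope of **outcomes**, given by $m$ inequalities. There are $k\ge2$ **planners**, and planner $i$ maximizes $c_ix$. The list $c=(c_1,\dots,c_k)$ is a **profile**, and $(c_1x,\dots,c_kx)$ is the **value vector** of $x$.

A **hierarchy** over $P$ consists of the following, none of which depends on $c$:

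- a nonempty polytope $S$, with variables $y=(y^1,\dots,y^r)$ partitioned among $r$ levels, level one being the lowest;
- a linear map $\pi$ with $\pi(S)\subseteq P$, giving the outcome;
- an assignment of each level to a planner.

A level $l$ held by planner $i$ has objective $f_l(y)=c_i\pi(y)$. Following [3], put $S^1=S$ and

$$S^{l+1}=\{y\in S^l:\ f_l(y)\ge f_l(\bar y)\text{ for all }\bar y\in S^l\text{ that agree with }y\text{ above level }l\}.$$

The points of $S^{l+1}$ **survive** level $l$, and those of $S^{r+1}$ are the **solutions**. This is the optimistic convention: alternative optima are passed upward. A level with only a dummy variable serves to choose among them. The model of [3] is the case $P=S$, with $\pi$ the identity and one level per planner.

An **auxiliary level** is held by no planner and has a fixed linear objective in $y$. Such levels are permitted only in Section 5.4 and its proofs.

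An outcome is **Pareto optimal** if no point of $P$ is at least as good for all planners and better for one. It is **weakly Pareto optimal** if no point is better for all. Given a status quo $d\in P$, the **gain** of planner $i$ at $x$ is $c_i(x-d)$. The outcomes with no losers form the polytope

$$Q(d)=\{x\in P:\ c_i(x-d)\ge0\text{ for all }i\}.$$

Three elementary facts will be needed.

**(F1) Parts.** If $P=\{x:Ax\le b\}$ and $t\ge0$, then $z\in tP$ is the linear condition $Az\le tb$. For $x\in P$ and $0\le t\le1$, call $z$ a **$t$-part** of $x$ if

$$z\in tP,\qquad x-z\in(1-t)P.$$

These conditions are linear in $(x,z,t)$. The point $tx$ is always a $t$-part. It is the only one if $t\in\{0,1\}$ or if $x$ is a vertex of $P$.

**(F2) Intervals.** For $\xi,t\in[0,1]$, let

$$I(\xi,t)=[\max(0,\xi+t-1),\ \min(\xi,t)].$$

Membership in this interval is a system of linear inequalities. The interval contains $t\xi$ and has length $\min(\xi,1-\xi,t,1-t)$. If $0<\xi,t<1$, then $t\xi$ is in its interior.

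**(F3) Products.** Suppose the feasible region is a product and each objective is a sum of functions on the factors. By induction, each $S^l$ is the product of the corresponding sets for the factors. In a factor where a level has no variable, it only chooses among the alternatives passed up to it.

## 4 Two examples

### 4.1 A two-district treatment problem

Two districts on a lake choose treatment efforts $x_1,x_2\in[0,1]$, each controlling its own. Their net benefits are

$$c_1x=\lambda x_2-x_1,\qquad c_2x=\lambda x_1-x_2,\qquad\lambda>1.$$

In either order of play the solution is $d=(0,0)$, although both prefer $(1,1)$. The best point of $Q(d)$ for district 1 is $(1/\lambda,1)$. Theorem 5.1 supplies one hierarchy, whose constraints do not involve $\lambda$, with this outcome for every $\lambda>1$.

### 4.2 A partial veto

Let district 1 propose $x=(1/\lambda,1)$. The convex hull of acceptance and rejection calls for a number $t\in[0,1]$ and a $t$-part $z$ of $x$ to be carried out. If district 2 controls both, it takes $t=1/\lambda$ and $z=(1/\lambda,1/\lambda)$. This outcome is dominated.

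Suppose instead that district 2 chooses $t$ and district 1 then chooses $z$. The benefit to district 2 becomes

$$\max\{-t,\ (\lambda-1)(t-1)\},$$

which is negative for $0<t<1$. Partial acceptance is now unattractive.

With more planners, the one who selects $z$ may share the interests of the one who selects $t$, at the expense of a third. The constructions of Section 6 overcome this difficulty.

## 5 Properties of cooperative hierarchies

The results of this section are proved in Appendix A.

### 5.1 Cooperation of levels

**Theorem 5.1** *Let $H$ be a hierarchy over $P$ with $r$ levels. From $H$ and $P$ alone one can construct a hierarchy $H^+$ with $r+4k$ levels, $O(n^2+nk)$ additional variables and $O(nm+nk)$ additional constraints, having the following property.*

*Let $c$ be any profile for which the value vectors of the solutions of $H$ form a nonempty closed set. Let $d$ be the outcome of a solution with lexicographically largest value vector. Then $H^+$ has solutions, and the outcome of each lexicographically maximizes $(c_1x,\dots,c_kx)$ over $Q(d)$. In particular, it is Pareto optimal and no planner is worse off than at $d$.*

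The hypothesis holds whenever $H$ has a unique solution. It holds for every profile if $r\le2$, because $S^2$ is a union of faces of $S$ [3, Theorem 5.1].

The theorem favors planner 1, but the gains can also be shared.

**Corollary 5.1** *From $H$ and $P$ alone one can construct a hierarchy which, under the same hypothesis on $c$, has solutions, all Pareto optimal and all satisfying*

$$c_i(x-d)\ \ge\ \frac1k\max_{z\in Q(d)}c_i(z-d)\qquad(i=1,\dots,k).$$

*The constant $1/k$ cannot be increased in general.*

### 5.2 The number of levels

**Theorem 5.2** *Let $n\ge2$, and let $d$ be an interior point of $P$.*

*(i) There is a hierarchy with $2k-1$ levels, held in the order $1,2,\dots,k,\dots,2,1$, which has solutions for every profile. The outcome of each solution maximizes $c_1x$ over $Q(d)$. It is therefore weakly Pareto optimal, and it is Pareto optimal for almost every profile. For rational $P$ and $d$ the hierarchy has polynomial size.*

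*(ii) Suppose that, for almost every profile, a hierarchy has solutions and all their outcomes are weakly Pareto optimal points of $Q(d)$. Then, for all $i\ne j$, planner $j$ holds a level below some level of planner $i$. Consequently there are at least $2k-1$ levels.*

Part (ii) confirms the diagnosis in [3] for organizations in which each planner acts once. No choice of variables or constraints can repair them. Part (i) shows that $k-1$ further decisions are enough.

### 5.3 Alternative optimal solutions

A hierarchy can also be read as a game of perfect information, in which ties need not be settled in anyone's favor. The plays form a compact set, and the feasible moves and payoffs vary continuously. Such games have pure subgame perfect equilibria [7].

**Theorem 5.3** *Suppose that some outcome gives positive gains to all of planners $2,\dots,k$, and that no two of $c_2,\dots,c_k$ are positively proportional. Then, in the hierarchy of Theorem 5.2(i), every pure subgame perfect equilibrium has an outcome maximizing $c_1x$ over $Q(d)$.*

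### 5.4 Characterization of the attainable rules

A **rule** is a map $F$ from profiles to $P$. A hierarchy **realizes** $F$ if, for every $c$, it has solutions and all have outcome $F(c)$.

A rule is **scale-invariant** if it is unchanged when any $c_i$ is multiplied by a positive number. It is **piecewise rational** if the profiles can be partitioned into finitely many sets, defined by polynomial sign conditions, on each of which $F$ is a rational function with nonvanishing denominator.

**Theorem 5.4** *Let $P$ have nonempty interior. A rule is realized by a hierarchy, with auxiliary levels allowed, if and only if it is scale-invariant and piecewise rational.*

Fix $d\in P$, and consider the profiles for which all planners can gain simultaneously. The Nash rule maximizes the product of the gains over $Q(d)$. The Kalai–Smorodinsky rule, in its maxmin form, maximizes the smallest ratio of a planner's gain to that planner's largest gain on $Q(d)$. In each rule take the lexicographically smallest maximizer, and take $d$ for all other profiles.

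**Corollary 5.2** *Let $P$ have nonempty interior, and allow auxiliary levels. The Kalai–Smorodinsky rule can be realized for every $k$, and the Nash rule for $k=2$. For $k\ge3$, $P=[-1,1]^2$ and $d=0$, no hierarchy realizes the Nash rule.*

## 6 Constructive approaches

### 6.1 Proposals, vetoes and executions

Both constructions have three tiers of levels.

- The top tier selects a **proposal**.
- Each level $l$ of the middle tier selects a **veto** $\delta_l$ with $0\le\delta_l\le\kappa_l$. The **cap** $\kappa_l$ is an affine function of the proposal. The accepted fraction $t=1-\sum_l\delta_l$ must be nonnegative.
- The bottom tier selects an **execution**, which determines the outcome. Its constraints involve the vetoes only through $t$. An execution is **rational** if it survives this tier.

No attempt is made to render partial acceptance unattractive to everyone. Instead, the proposer finds one planner who gains nothing from the proposal, arranges that partial acceptance will hurt that planner, and gives that planner the last veto. A partial veto by anyone then provokes a complete one.

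### 6.2 The extension of a given hierarchy

Let $H$ have region $S$ and outcome map $\pi$, and put $N=n+1$. The levels of $H^+$ are listed from the top down.

**Step 1.** Planners $k,\dots,2$ each set a dummy variable. Planner 1 then chooses $\beta\in[0,1]^k$ and, for $a=1,\dots,N$,

$$u_a,v_a\in P,\qquad\xi_a\in[0,1],\qquad\alpha_{a1},\dots,\alpha_{ak}\ge0,\quad\sum_i\alpha_{ai}=1.$$

**Step 2.** Each planner has a veto with cap 1.

**Step 3.** Each planner $i$ has a second veto with cap $\beta_i$.

**Step 4.** Planners $k,\dots,1$ choose numbers $q_{ai}\in[0,\alpha_{ai}]$, subject to

$$q_a:=\sum_iq_{ai}\in I(\xi_a,t).$$

Planner 1 also chooses a $(t-q_a)$-part $U_a$ of $u_a$ and a $q_a$-part $V_a$ of $v_a$.

**Step 5.** The original levels choose $y\in(1-t)S$.

The outcome is

$$z+\pi(y),\qquad z=\frac1N\sum_{a=1}^N(U_a+V_a).$$

It lies in $tP+(1-t)P=P$. All constraints are linear, and the counts in Theorem 5.1 follow by inspection.

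### 6.3 A hierarchy with $2k-1$ levels

Translate so that $d=0$. Suppose $P$ contains the Euclidean ball of radius $\rho>0$ about $0$ and lies in the ball of radius $R$. Put

$$\gamma=\frac{\rho^2}{8R},\qquad L=\left\lceil\log_2\frac{32\sqrt n\,R^2}{\rho^2}\right\rceil .$$

For vectors $b_0,\dots,b_L\in[0,1]^n$, write

$$\langle b,t\rangle=R\Big(2^{1-L}b_0+\sum_{h=1}^L2^{1-h}b_h-t\mathbf 1\Big).$$

Call $b$ a **code** for $\langle b,1\rangle$. A **$t$-copy** of $b$ is a vector $\langle q,t\rangle$ in which each entry of $q$ lies in $I(\xi,t)$, where $\xi$ is the corresponding entry of $b$.

Every $x\in[-R,R]^n$ has a code in which $b_1,\dots,b_L$ are binary. By (F2), each $t$-copy $z'$ of such a code satisfies

$$\|z'-tx\|\le2^{1-L}R\sqrt n\,\min(t,1-t)\le\tfrac\gamma2\min(t,1-t).\tag{1}$$

If $b_0$ is binary as well, the code is **exact**, and its only $t$-copy is $tx$. The origin has an exact code. Every point of $[-R,R]^n$ is within $\gamma/2$ of a point with an exact code.

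The levels, from the top down, are as follows.

**Step 1.** Planner 1 chooses a code for a point $x\in P$, a code for a vector $u$, and $\beta_2,\dots,\beta_{k-1}\in[0,1]$.

**Step 2.** Planners $2,\dots,k-1$ have vetoes with caps $2(1-\beta_i)$. Planner $k$ has a veto with cap 1. Planners $k-1,\dots,2$ then have vetoes with caps $2\beta_i$.

**Step 3.** Planner 1 chooses:

- a $t$-copy $z'$ of the code for $x$, which must also be a $t$-part of $x$;
- a number $\omega$ with $0\le\omega\le\min(t,1-t)$;
- an $\omega$-copy $z''$ of the code for $u$, with $z''\in(1-t)P$.

The outcome is $z'+z''\in P$. Step 3 is always feasible, with $z'=tx$ and $\omega=0$.

## 7 Conclusions

Independent, ordered decisions under linear constraints need not be inefficient. Under the hypotheses stated, a linear extension written without knowledge of the objectives leads selfish planners to a Pareto optimal outcome. For an interior status quo, the obstacle is the inability of some planner to respond to another, and removing it takes exactly $2k-1$ levels.

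Two questions remain open. Theorem 5.2 determines the least number of levels but does not classify all orders of play that permit cooperation. Theorem 5.4 gives a necessary condition for hierarchies held by planners alone, but its converse is proved only with auxiliary levels.

## A Proofs of major results

**Lemma A.1** *In the setting of Section 6.1, suppose that for every proposal rational executions with $t=0$ exist and give all planners zero gain.*

*(i) If a point survives a veto level with cap at least 1, the holder of that level has nonnegative gain.*

*(ii) Fix a proposal for which rational executions with $t=1$ exist and all have the same gain vector $g\ge0$. Suppose that either*

- *(a) every rational execution has gain vector $tg$; or*
- *(b) the lowest veto level with a positive cap has cap at least 1, and its holder $j$ has negative gain in every rational execution with $0<t<1$.*

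*Then a point with this proposal and $t=1$ survives all veto levels.*

**Proof:** (i) The holder can reduce $t$ to zero. The lower veto levels then have no choice, and they are indifferent among the rational executions. A point with zero gain is therefore available to the holder.

(ii) In case (a), no competing point gives any planner more than $g$ does.

In case (b), a point with $t=1$ survives the veto levels below the specified one, since these cannot change $t$. It survives the specified level because $g_j\ge0$, while any $t<1$ gives $j$ at most zero. By (i), every point with this proposal that survives that level has $t\in\{0,1\}$. At higher veto levels the competing gain vectors are thus $0$ and $g$, and $g$ is optimal for each holder. ∎

**Lemma A.2** *Every $x\in P$ can be written as*

$$x=\frac1N\sum_{a=1}^N\big((1-\xi_a)u_a+\xi_av_a\big),\qquad N=n+1,$$

*with $u_a,v_a$ vertices of $P$ and $\xi_a\in[0,1]$. Call a term proper if $u_a\ne v_a$ and $0<\xi_a<1$. If $x$ is not a vertex, the representation can be chosen with a proper term.*

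**Proof:** By Carathéodory's theorem, $x$ is a convex combination of a list of $N$ vertices. Apply the procedure of [18]. When $h\ge2$ entries remain, with total weight $h/N$, the smallest weight is at most $1/N$ and the largest is at least $1/N$. Form a term of weight $1/N$ from all of the smallest and part of the largest. This leaves $h-1$ entries with total weight $(h-1)/N$. The last entry forms a term by itself.

If no term is proper, each term is a vertex. When $x$ is not a vertex, two of these differ. Replace both by their midpoint. ∎

### Proof of Theorem 5.1

Fix a proposal and $t$. The constraints of Steps 4 and 5 then define a product, so (F3) applies. In the second factor, the original levels leave the solutions of $H$, scaled by $1-t$. The levels of Step 4 then maximize $c_1,\dots,c_k$ in turn over this set. The maxima exist by hypothesis. Hence the gain of planner $i$ in a rational execution is

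$$c_i(z-td).\tag{2}$$

At $t=0$ the variables of Step 4 are all forced to zero, so the hypothesis of Lemma A.1 holds. By Step 2 and Lemma A.1(i), every point surviving the veto levels has its outcome in $Q(d)$.

Let $x^*$ be a vertex of $Q(d)$ with lexicographically largest value vector. It is Pareto optimal, since a dominating point would lie in $Q(d)$ and be lexicographically larger. It suffices to show that some point with outcome $x^*$ survives the veto levels. The levels of Step 1 then maximize $c_1,\dots,c_k$ in turn, and they retain exactly the points having the value vector of $x^*$.

*Case 1: $x^*$ is a vertex of $P$.* Propose $u_a=v_a=x^*$ for all $a$. By (F1), every execution has $z=tx^*$. Lemma A.1(ii)(a) applies.

*Case 2: $x^*$ is not a vertex of $P$.* Choose $u_a,v_a,\xi_a$ by Lemma A.2, with a proper term, and put $e_a=v_a-u_a$. For every proper term, $x^*\pm\epsilon e_a\in P$ when $\epsilon>0$ is small.

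Fix a proper term $a_0$. Since $x^*$ is a vertex of $Q(d)$, the points $x^*\pm\epsilon e_{a_0}$ cannot both lie in $Q(d)$. Therefore some planner $j$ satisfies

$$c_j(x^*-d)=0,\qquad c_je_{a_0}\ne0.$$

Now consider any proper term $a$ with $c_je_a\ne0$. Neither of $x^*\pm\epsilon e_a$ dominates $x^*$. Hence there is a planner $p(a)$ with

$$(c_{p(a)}e_a)(c_je_a)<0.\tag{3}$$

For the remaining terms choose $p(a)$ arbitrarily. Complete the proposal by setting $\alpha_{a,p(a)}=1$ and $\beta_j=1$, with all other $\alpha$'s and $\beta$'s zero.

By (F1), $U_a=(t-q_a)u_a$ and $V_a=q_av_a$. Thus

$$z=tx^*+\frac1N\sum_a(q_a-t\xi_a)e_a.$$

The numbers $q_a$ range independently over the intervals $I(\xi_a,t)$, and $q_a$ is controlled by $p(a)$ alone. At $t=1$ they are forced to equal $\xi_a$, and the outcome is $x^*$.

Let $0<t<1$. By (2), the gain of $j$ in a rational execution is

$$\frac1N\sum_a(q_a-t\xi_a)\,c_je_a.$$

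A summand vanishes if its term is not proper or if $c_je_a=0$. For every other term, $t\xi_a$ is interior to $I(\xi_a,t)$, and $p(a)$ moves $q_a$ to the endpoint that $p(a)$ prefers. By (3), that summand is negative. The term $a_0$ is of this kind, so the gain of $j$ is negative. Lemma A.1(ii)(b) applies. ∎

### Proof of Corollary 5.1

The proof uses Raiffa's idea of averaging the planners' best agreements [16]. The preceding argument allows any order of the planners in Step 1, and $d$ does not depend on that order. Let $H_i$ be the extension in which planner $i$ holds the proposal level. Its solutions have a single value vector, which gives $i$ the largest gain on $Q(d)$ and gives everyone a nonnegative gain.

Form the product of $H_1,\dots,H_k$, place their blocks of levels one above another, and average their outcomes. By (F3), solutions exist, and their value vector is the average of the $k$ vectors above. It satisfies the required inequalities. Apply Theorem 5.1 to this product.

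For sharpness, take $P=\{x\in\mathbb R^k:x\ge0,\ \sum_ix_i\le1\}$, $c_ix=x_i$, and an $H$ whose only outcome is $0$. ∎

### Proof of Theorem 5.2(i)

Use the hierarchy of Section 6.3. At $t=0$ the outcome is forced to be $0$. For every proposal, each planner $i\ge2$ has a veto with cap at least 1. By Lemma A.1(i), all outcomes available to the top level lie in $P\cap K$, where

$$K=\{x:c_ix\ge0,\ i=2,\dots,k\}.$$

Since $0\in P\cap K$, the maximizers of $c_1$ on $P\cap K$ are its maximizers on $Q(0)$. It remains to make one of them available.

If $c_1=0$, propose $x=u=0$ with exact codes and apply Lemma A.1(ii)(a). Assume therefore that $c_1\ne0$. Let $x^*$ be a vertex of $P\cap K$ maximizing $c_1$. Let $J\subseteq\{2,\dots,k\}$ index a minimal subsystem defining $K$. Write $\hat c_i=c_i/\|c_i\|$ for nonzero $c_i$.

*Case 1: no inequality in $J$ is tight at $x^*$.* Then $x^*$ is a vertex of $P$. Propose $x=x^*$ and $u=0$, with an exact code for $u$. By (F1) the outcome is $tx^*$, and Lemma A.1(ii)(a) applies.

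*Case 2: some inequality in $J$ is tight at $x^*$.* Let $v$ maximize $c_1$ on $P$, taking $v=x^*$ if possible. There is a $j\in J$ with

$$c_jx^*=0,\qquad c_jv\le0.$$

This is clear if $v=x^*$. Otherwise $c_1v>c_1x^*$, so the segment from $x^*$ to $v$ leaves $K$ immediately, through a tight inequality.

Now $\hat c_1v\ge\rho$ and $\|v\|\le R$, so $\|\hat c_1-\hat c_j\|\ge\rho/R$. The unit vector $w$ in the direction $\hat c_1-\hat c_j$ satisfies

$$\hat c_1w=-\hat c_jw=\tfrac12\|\hat c_1-\hat c_j\|\ge\frac{\rho}{2R}.$$

Choose $u$ with an exact code within $\gamma/2$ of $(\rho/2)w$. Then

$$\|u\|\le\rho,\qquad\hat c_1u\ge\tfrac32\gamma,\qquad\hat c_ju\le-\tfrac32\gamma.$$

Set $\beta_j=1$ if $j<k$, and set all other $\beta_i=0$. The lowest positive cap now belongs to $j$ and is at least 1.

Together with these choices, propose any $x\in P$ with a code satisfying (1). Put $s=\min(t,1-t)$. In Step 3 we have $z''=\omega u$, and the constraint $z''\in(1-t)P$ holds automatically. The choice of $\omega$ is independent of that of $z'$. Since $c_1u>0$, planner 1 takes $\omega=s$. By (1), the outcome $z$ of any rational execution satisfies

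$$\hat c_jz\le t\,\hat c_jx-\gamma s,\qquad\|z-tx\|\le(\rho+\gamma/2)s.\tag{4}$$

Take $x=x^*$. The outcome at $t=1$ is $x^*$, and $j$ has negative gain for $0<t<1$. Lemma A.1(ii)(b) applies.

A point better for all planners than a maximizer would lie in $Q(0)$ and have a larger value of $c_1$. This proves weak Pareto optimality. For fixed $c_2,\dots,c_k$ and almost every $c_1$, the maximizer on $P\cap K$ is unique, and a unique maximizer is Pareto optimal.

The hierarchy has $O(m+nL+k)$ variables and constraints. For rational data, $\rho$ and $R$ can be chosen rational of polynomial encoding length. ∎

### Proof of Theorem 5.2(ii)

(By contradiction) Take $d=0$. Suppose that $j\ne i$ holds no level below a level of $i$. Let $l$ be the highest level of $i$, with $l=0$ if $i$ holds none. Then $j$ holds none of the levels $1,\dots,l$.

For $h\le l$, call a nonempty polytope obtained from $S$ by fixing the variables above level $h$ an $h$-section. Each edge of a section is parallel to the one-dimensional kernel of a submatrix of the constraint matrix. Hence only finitely many edge directions $e$ occur. Choose a nonempty open cone $\Gamma\subset\mathbb R^n$ such that, for each such $e$, the sign of $a\,\pi(e)$ is constant over $a\in\Gamma$.

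The optimal face of a linear function on a polytope is determined by its signs along the edges. Therefore

$$M^h=\{y\in S:\ y\text{ maximizes }a\,\pi\text{ on its }h\text{-section}\}$$

is the same for all $a\in\Gamma$.

Suppose that all planners other than $j$ have objectives in $\Gamma$. We claim that $S^{h+1}=M^h$ for $0\le h\le l$. For $h=0$ both sets equal $S$. For $h\ge1$, an $h$-section is a union of $(h-1)$-sections. By induction, $S^h$ retains exactly the maximizers of $f_h$ on each of them. Maximizing $f_h$ over the retained points thus gives its maximizers on the whole $h$-section, which proves the claim.

Planner $i$ holds no level above $l$. Hence **the solution set does not depend on $c_i\in\Gamma$.**

Choose nonparallel $a,b\in\Gamma$ and a vector $w$ with $aw>0>bw$. Restrict $c_j$ to a small neighborhood of $-b$, and each $c_h$ with $h\ne i,j$ to a small neighborhood of $a$. By Fubini's theorem, these objectives can be fixed so that the assumed properties hold for almost every $c_i\in\Gamma$.

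Let $x$ be the outcome of a solution. Then $c_ix\ge0$ for almost every $c_i\in\Gamma$, and so for all of them. But $-c_j\in\Gamma$ and $(-c_j)x\le0$. A linear function that is nonnegative on an open set and vanishes at one of its points is identically zero. Thus $x=0$. For all $c_i$ near $a$, however, a small multiple of $w$ lies in $P$ and is better than $0$ for every planner. This is a contradiction.

In particular, every planner holds a level. Among the planners' highest levels, take the lowest. Each of the other $k-1$ planners holds one level above it and one below it, giving at least $2k-1$ levels. ∎

### Proof of Theorem 5.3

Keep the notation of the proof of Theorem 5.2(i). Each planner $i\ge2$ can force the outcome $0$, so every equilibrium outcome lies in $P\cap K$. We may assume $c_1\ne0$. It suffices to show that planner 1 has proposals whose equilibrium continuations yield values arbitrarily close to $c_1x^*$.

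In Case 1, $x^*$ is interior to $K$, so $c_ix^*>0$ for all $i\ge2$. The proposal used there yields $tx^*$, and backward induction gives $t=1$.

In Case 2, $K$ has nonempty interior, so $c_jx=0$ defines a facet of $K$. Since no two of $c_2,\dots,c_k$ are positively proportional, every $c_i$ with $i\ne1,j$ is positive on the relative interior of this facet. Choose $x'$ in that relative interior and in the interior of $P$, as close to $x^*$ as desired. This is possible because the facet contains both $x^*$ and the interior point $0$ of $P$.

Let $x^\circ$ be interior to $K$. Propose $x=x'+\sigma x^\circ$ for small $\sigma>0$, with $u$ and $\beta$ as before. The last effective veto belongs to $j$, so every equilibrium continuation from that level has $c_jz\ge0$. When $\hat c_jx<\gamma$, (4) shows that either $t=0$ or $1-t\le\hat c_jx/\gamma$. The outcome is therefore $0$ or within $O(\sigma)$ of $x'$. Outcomes of the second kind give positive gain to all planners other than 1 and $j$.

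If nobody has vetoed, $j$ can obtain $c_jx>0$, so the outcome is of the second kind. Now proceed upward along the path with no vetoes. No earlier positive cap belongs to $j$. Each holder of one obtains a positive gain by passing, so that holder's equilibrium move also leads to an outcome of the second kind. Planner 1 thus receives at least $c_1x'-O(\sigma)$. ∎

### Proof of Theorem 5.4

*Necessity.* Positive rescaling of the objectives leaves every $S^l$ unchanged.

Call a set of pairs $(c,y)$ *elementary* if it is a Boolean combination of finitely many inequalities that are affine in $y$, with coefficients polynomial in $c$. Eliminating a coordinate of $y$ preserves this property: distinguish the signs of its coefficients and apply Fourier–Motzkin elimination. By the definition of $S^{l+1}$ and induction, the graph of a realized rule $F$ is elementary.

Fix $c$, and consider those affine functions in the description of the graph that vanish at $F(c)$. Their linear parts have rank $n$. Otherwise $F(c)$ could be moved slightly without changing any sign, contrary to uniqueness. By Cramer's rule, $F(c)$ is given by one of finitely many rational functions. The set on which each is defined and correct is described by polynomial sign conditions.

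*Sufficiency.* First observe that auxiliary levels can compute certain functions of higher variables.

- A level maximizing $q$ subject to $-M\le q\le\ell_1,\ell_2$ computes the minimum of two affine functions. Maxima are computed similarly.
- The indicator of $\ell>0$ is computed by three levels. Scale $\ell$ into $[-1,1]$. The middle level chooses $b\in[0,1]$ to maximize $|b-(1-\ell)/2|$, which the lowest level computes as a maximum. It takes $b=1$ if $\ell>0$, $b=0$ if $\ell<0$, and either endpoint if $\ell=0$. The highest level has a dummy variable and minimizes $b$.

Stack such units from the top down in order of evaluation. Take each $M$ large enough that the unit is feasible for all feasible values of the higher variables. No unit then restricts an earlier one or affects its objectives, so all compute correctly.

The product of a bit $b$ and a bounded quantity $\ell$ equals $\max(-Mb,\min(\ell,Mb))$. Thus auxiliary levels can compute any function that is affine on each of finitely many pieces defined by weak and strict linear inequalities. A final level chooses the outcome in $P$ at least maximum-norm distance from a computed vector.

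Now let $F$ be scale-invariant and piecewise rational. Let $\Delta$ bound the degrees of all polynomials in its description. Put $\bar c_i=c_i/\|c_i\|_\infty$, with $\bar c_i=0$ if $c_i=0$.

A *certificate* consists of $x\in P$ and numbers $W_{\mu\nu}$, indexed by the monomials $\mu$ of degree at most $\Delta$ and by $\nu=0,\dots,n$. With $x_0=1$, it is *valid* if

$$x=F(c),\qquad W_{\mu\nu}=\mu(\bar c)\,x_\nu\quad\text{for all }\mu,\nu.$$

The entries of valid certificates are uniformly bounded, so $W$ may be confined to a fixed box.

Let $\mathbf e_a$ denote the coordinate vectors. The *test vectors* are all $\omega\mathbf e_a+\omega'\mathbf e_b$, where each of $\omega,\omega'$ is $0$, $\pm1$, or plus or minus an entry of $W$. They form a finite list of affine functions of $W$, closed under negation.

The signs of $c_iT$, as $T$ runs over this list, reveal whether $c_i=0$. If it is not, they identify an index $a$ and a sign with $\pm c_{ia}=\|c_i\|_\infty$. They then decide every equation $W'=\bar c_{ib}W''$ between entries of $W$. By induction on degree, all the equations $W_{\mu\nu}=\mu(\bar c)x_\nu$ can be checked. Once these hold, the piece containing $\bar c$ is found by linear tests on $W$. After clearing denominators, $x=F(\bar c)=F(c)$ is a linear test as well. Validity is therefore computable from the certificate and these signs.

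Place the following levels above the computing units, from the top down:

1. an auxiliary *proposer*, who chooses a certificate;
2. an auxiliary *auditor*, who chooses a number in $[0,1]$, an audit occurring if it is positive;
3. for each $i$, an auxiliary *clerk* with a dummy variable, followed immediately by planner $i$, who chooses a number in $[0,1]$ for each test vector $T$.

Let $b_{iT}$ be the computed indicator that planner $i$'s number for $T$ is positive. Clerk $i$ minimizes $\sum_Tb_{iT}$. Without an audit, the outcome is $x$. With an audit, it is

$$o+\epsilon\sum_{i,T}b_{iT}T,$$

where $o$ is interior to $P$ and the fixed $\epsilon>0$ is small enough to keep this point in $P$.

Under an audit the planners' problems separate. Planner $i$ takes $b_{iT}=1$ if $c_iT>0$ and $b_{iT}=0$ if $c_iT<0$, and the clerk resolves ties to $0$. The bits thus reveal all the required signs.

Define a computed score. It is $0$ without an audit, $1$ if an audit finds the certificate invalid, and $-1$ if an audit finds it valid. The auditor maximizes the score and the proposer minimizes it. The auditor therefore audits exactly the invalid certificates. The proposer chooses the valid one, no audit occurs, and the outcome is $F(c)$. ∎

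### Proof of Corollary 5.2

Both rules are scale-invariant. Lexicographic optima of bounded linear programs are basic solutions, so they are piecewise rational in the data. This covers the Kalai–Smorodinsky rule.

For two planners, the Nash value vector lies on the boundary of the planar image of $P$, and so is attained on an edge of $P$. On an edge the product of the gains has degree at most two. Its maximum is attained at an endpoint or at a stationary point rational in $c$. Comparing these finitely many candidates, and then selecting the lexicographically smallest outcome with the optimal value vector, gives a piecewise rational rule.

For $k\ge3$, take $P=[-1,1]^2$, $d=0$, and

$$c_1=(1,1),\quad c_2=(-1,1),\quad c_3=(\theta,1),\quad c_i=(0,1)\ \ (i>3),\qquad0<\theta<1.$$

The Nash outcome has $x_2=1$, and $x_1$ maximizes $(1-x_1^2)(1+\theta x_1)$ on $[-1,1]$. Hence

$$x_1=\frac{\sqrt{1+3\theta^2}-1}{3\theta}.$$

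This is not a rational function of $\theta$ on any interval, so Theorem 5.4 excludes it. ∎
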